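# Portmanteau tests for multivariate asymmetric power GARCH models can have zero limiting power against a wrong order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate asymmetric power ARCH$(q)$ model is fitted to a stationary asymmetric power GARCH process of higher order, and is checked by the portmanteau test on the sum of squared residuals. We show that the outcome depends on the tail index of the returns, even for Gaussian innovations. Below an explicit threshold the statistic tends to zero, so the wrong model is accepted with probability tending to one. For a univariate ARCH(1) fit tested at two or more lags, the sharp threshold is $(\sqrt{33}-3)/2$. There is a second range of tail indices, from $(\sqrt{33}-1)/2$ to $4$ for that fit, in which the statistic takes large values of either sign under a non-degeneracy condition. In dimension two this range exists only when the two powers differ. Bounding the eigenvalues of the covariance estimator removes the cause of both failures.

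## 1. Introduction

Constant conditional correlation models, which go back to Bollerslev (1990), are a standard description of the joint volatility of financial series. In the asymmetric power version CCC-APGARCH$(p_0,q_0)$ of Boubacar Maïnassara, Kadmiri and Saussereau (2018a), each of the $d$ components has its own power $\delta_i>0$:

$$
\varepsilon_{i,t}=\sigma_{i,t}\eta_{i,t},\qquad 
\underline\sigma_t^{\delta}=\omega_0+\sum_{k=1}^{q_0}\left\{A_{0k}^+(\varepsilon_{t-k}^+)^\delta+A_{0k}^-(\varepsilon_{t-k}^-)^\delta\right\}+\sum_{j=1}^{p_0}B_{0j}\,\underline\sigma_{t-j}^\delta. \tag{1.1}
$$

Here $\underline\sigma_t=(\sigma_{1,t},\dots,\sigma_{d,t})'$, and powers and positive and negative parts act componentwise. The $\eta_t$ are iid and centred, and their covariance is a correlation matrix. We label the components so that $\delta_1=\min_i\delta_i$.

The orders of such models are usually validated through the autocorrelations of the squared residuals. The null distribution of these tests was studied by Li and Mak (1994), Berkes et al. (2003a), Carbon and Francq (2011) and Boubacar Maïnassara et al. (2018b) in dimension one, and by Ling and Li (1997) in higher dimension. Boubacar Maïnassara et al. (2024), hereafter BKS, constructed the test for (1.1). Gong and Jiang (2026) use a similar statistic for tensor data.

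Less is known about power. Tse and Tsui (1999) and Carbon and Francq (2011) found weak power in some simulations. Leucht et al. (2015) and Tao et al. (2026) obtained consistent tests of other types, and Chen and Zhu (2015) dealt with heavy-tailed innovations. Detecting an order that is too small is regarded as the strength of the portmanteau test. Remark 3.2 of BKS states that their test is consistent, and their main power experiment fits the order $(0,1)$ to data of order $(1,1)$.

We ask whether the test does eventually reject a pure ARCH$(q)$ model of too small an order. The answer involves

$$
\alpha=\sup\{\gamma:\mathbb E\|\varepsilon_t\|^\gamma<\infty\},\qquad M=q\sum_{i=1}^d\frac{\delta_1}{\delta_i},\qquad b=\alpha+M,\qquad c=\alpha+2M. \tag{1.2}
$$

The volatility reaches a level $u$ with probability of order $u^{-\alpha}$. It is then followed by $q$ returns of order one with probability of order $u^{-M}$. At that point the fitted model has forgotten the high volatility, but the process has not, so the next residual is of order $u$. The fitted volatility then catches up at once. One large residual therefore has probability $u^{-b}$, while two in the same episode have probability only $u^{-c}$. The misspecification thus creates isolated outliers, which inflate the normalisation of the statistic more than its numerator.

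We compute the resulting growth exponent of the statistic. It can be negative, so the consistency statement of BKS is false in general. We also exhibit a second failure, caused by their correction for parameter estimation, which occurs for returns with finite variance.

Related effects are known in other settings. Sample autocorrelations of heavy-tailed GARCH processes have random limits because their extremes cluster (Davis and Mikosch, 1998; Basrak et al., 2002). They tend to zero in stochastic volatility models, whose extremes are isolated (Davis and Mikosch, 2001). Exogenous outliers can hide ARCH effects (van Dijk et al., 1999), and inflated variance estimators reduce the power of change-point tests (Vogelsang, 1999). To our knowledge, the effect of the outliers produced by under-fitting has not been studied.

Section 2 sets out the fitted model and the assumptions. Section 3 states the results and Section 4 gives examples. Section 5 contains the proofs.

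## 2. Quasi-maximum likelihood estimation under a wrong order

Fix $q\ge1$ and a number of lags $m\ge1$. The powers are known, except in Remark 3.2. The fitted model is

$$
\underline\sigma_t^\delta(\theta)=\omega+\sum_{k=1}^q\left\{A_k^+(\varepsilon_{t-k}^+)^\delta+A_k^-(\varepsilon_{t-k}^-)^\delta\right\},\qquad H_t(\theta)=D_t(\theta)RD_t(\theta).
$$

Here $D_t(\theta)=\operatorname{diag}\underline\sigma_t(\theta)$, and $\theta$ collects $\omega$, the $A_k^\pm$ and the correlations in $R$. Put

$$
S_t=\varepsilon_t'H_t^{-1}\varepsilon_t-d,\qquad \mathbb S_t=(S_{t-1},\dots,S_{t-m})',\qquad l_t=\varepsilon_t'H_t^{-1}\varepsilon_t+\log\det H_t.
$$

The estimator $\hat\theta_n$ minimises $\sum_{t=1}^nl_t(\theta)$ over $\Theta$. We treat $\varepsilon_{1-q-m},\dots,\varepsilon_0$ as observed. Other initial values alter finitely many terms and none of the results.

We use the following assumptions.

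**A1:** $\eta_t$ has moments of all orders and a bounded, continuous, everywhere positive density.

**A2:** $(\varepsilon_t)$ is the strictly stationary non-anticipative solution of (1.1), $q_0\ge1$, and all entries of $\omega_0$, $A_{0k}^\pm$ and $B_{0j}$ are positive.

**A3:** The fitted order is wrong: $p_0\ge1$ or $q_0>q$.

**A4:** $\Theta$ is compact. On $\Theta$, all entries of $\omega$ and $A_k^\pm$ are positive and $R$ is positive definite.

Lemma 5.1 shows that $0<\alpha<\infty$. Some statements also need the residual autocovariances to have a non-zero limit, which is the premise of the consistency argument in BKS.

**A5:** We have $b>2$, and $c>4$ if $m>q$. The function $\mathbb El_t(\theta)$ has a unique minimiser $\theta_*$ on $\Theta$, and $r:=\mathbb E[S_t(\theta_*)\mathbb S_t(\theta_*)]\ne0$.

By Lemma 5.2, the inequalities in A5 give $l_t$ and $S_t\mathbb S_t$ integrable envelopes. The uniform ergodic theorem then yields $\hat\theta_n\to\theta_*$ almost surely.

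We write $X_n\le n^{a+o_{\mathbb P}(1)}$ if $\mathbb P(X_n\le n^{a+\varsigma})\to1$ for every $\varsigma>0$. Lower bounds and equalities are read in the same way.

## 3. Diagnostic checking under a wrong order

Define $f_t=\partial\log\det H_t/\partial\theta$, $g_t=-\partial l_t/\partial\theta$ and $J_t(j,k)=\operatorname{Tr}(H_t^{-1}\partial_jH_t\,H_t^{-1}\partial_kH_t)$. Let a bar denote the average over $1\le t\le n$, evaluated at $\hat\theta_n$. Set

$$
\hat r=\overline{S_t\mathbb S_t},\quad \hat\kappa=\overline{S_t^2},\quad \hat C=-\overline{\mathbb S_tf_t'},\quad \hat I=\overline{g_tg_t'},\quad \hat J=\overline{J_t},\quad \hat\Sigma=\hat J^{-1}\,\overline{g_tS_t\mathbb S_t'}.
$$

The statistic of BKS is

$$
Q_n=n\hat r'\hat D^{-1}\hat r,\qquad \hat D=\hat\kappa^2I_m+\hat C\hat J^{-1}\hat I\hat J^{-1}\hat C'+\hat C\hat\Sigma+\hat\Sigma'\hat C'. \tag{3.1}
$$

We set $Q_n=0$ if an inverse does not exist. The test rejects when $Q_n$ exceeds a quantile of $\chi^2_m$.

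Three thresholds $\alpha_1<\alpha_2\le\alpha_3$ appear. The first is

$$
\alpha_1=\begin{cases}\tfrac12\left(\sqrt{M^2+32M}-3M\right)&\text{if } m>q\text{ and }M<4/3,\\[2pt] 8/3-M&\text{otherwise.}\end{cases}
$$

If $m>q$ and $M<2$, the other two are

$$
\alpha_2=\tfrac12\left(\sqrt{M^2+28M+4}+2-3M\right),\qquad \alpha_3=6-2M.
$$

Otherwise $\alpha_2=\alpha_3=4-M$.

### 3.1. Portmanteau test when the estimation correction does not dominate

Let

$$
\tau=1+2\mu-\frac8b,\qquad \mu=\begin{cases}\max(1,2/b)&\text{if }m\le q,\\ \max(1,4/c)&\text{if }m>q.\end{cases}
$$

**Theorem 3.1.** *Assume A1–A4. Then $\tau$ has the sign of $\alpha-\alpha_1$, and the following hold.*

*(a) If $\alpha<\alpha_1$, then $|Q_n|\le n^{\tau+o_{\mathbb P}(1)}$. Hence $Q_n\to0$ in probability, and the power of the test tends to zero at every level.*

*(b) Let $\alpha<\alpha_2$. Suppose either that $m>q$ and $c\le4$, or that A5 holds. Then $Q_n=n^{\tau+o_{\mathbb P}(1)}$. In particular, the power tends to one if $\alpha_1<\alpha<\alpha_2$.*

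*(c) If $\alpha>\alpha_3$ and A5 holds, then $\hat D$ has a finite almost sure limit $D_*$. If $D_*$ is invertible, then $Q_n/n\to r'D_*^{-1}r$.*

The range in (a) is non-empty exactly when $M<8/3$. When $m>q$ and $M<4/3$, we have $c<4$ near $\alpha_1$. The transition from power zero to power one then requires nothing beyond A1–A4.

**Remark 3.1.** The phenomenon is not specific to (3.1). Parts (a) and (b), with $4-M$ in place of $\alpha_2$, hold for the Box–Pierce statistic $n\|\hat r\|^2/\hat\kappa^2$. They also hold for the usual univariate statistic, in which

$$
\hat D=\check\kappa^2I_m-\check\kappa\,\hat C\hat J^{-1}\hat C',\qquad \check\kappa=\overline{(S_t+1)^2}-1.
$$

**Remark 3.2.** Parts (a) and (b) and Remark 3.1 remain true if the fitted powers are $s\delta$, with $s$ estimated in a compact subset of $]0,\infty[$. For $d=1$ this is the case of an unknown power.

**Remark 3.3.** Part (a) holds for any estimator that lies in $\Theta$ with probability tending to one. For $d=q=1$ and $1<\alpha<\alpha_1$, it therefore survives if zero ARCH coefficients are added to the compact parameter space. Indeed, $\mathbb El_t$ is finite when $A_1^+A_1^->0$ and infinite otherwise, since $b>2$ and $\mathbb E\sigma_{1,t}^2=\infty$. Wald's consistency argument then keeps the estimated coefficients away from zero.

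**Remark 3.4.** If the fitted model contains a GARCH term with positive coefficients, its residuals have moments of all orders, uniformly in $\theta$. The mechanism is therefore specific to pure ARCH fits. Berkes et al. (2003b) prove a similar moment bound in dimension one.

### 3.2. Portmanteau test when the estimation correction dominates

The interval $]\alpha_2,\alpha_3[$ is non-empty exactly when $q=1$, $m\ge2$ and $\sum_i\delta_1/\delta_i<2$. For $d=2$, the last condition says that the two powers differ.

At $\theta_*$, let $C=-\mathbb E[\mathbb S_tf_t']$ and $J=\mathbb EJ_t$. Define $\phi_i:\mathbb R^d\to\mathbb R^m$ by

$$
\phi_i(\varepsilon_{t-1})=CJ^{-1}\frac{\partial\log\sigma_{i,t}(\theta_*)}{\partial\theta},
$$

and let $\mathcal V$ be the linear span of the values of $\phi_1$. We need a non-degeneracy condition.

**A6:** $\theta_*$ is interior to $\Theta$. There is an $m\times m$ matrix $\Phi$, with first column zero and other columns in $\mathcal V$, such that $G=\Phi+\Phi'$ is invertible and $r'G^{-1}r\ne0$.

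This requires $m\le2\dim\mathcal V$. For $m=2$, inverting $G$ shows that the matrix condition is

$$
x_1r_1(x_1r_2-x_2r_1)\ne0\quad\text{for some }x\in\mathcal V. \tag{3.2}
$$

**Theorem 3.2.** *Assume A1–A6 and $\alpha_2<\alpha<\alpha_3$. There is $\pi>0$ such that, for every $y>0$,*

$$
\liminf_{n\to\infty}\mathbb P(Q_n>y)\ge\pi\qquad\text{and}\qquad\liminf_{n\to\infty}\mathbb P(Q_n<-y)\ge\pi.
$$

*Thus the power stays away from both zero and one, and $\hat D$ fails to be positive semi-definite with non-vanishing probability.*

Proposition 4.1 shows that these assumptions can be met.

Both failures come from $\hat D$, which suggests a repair. Choose $k_n\to\infty$ with $k_n=o(n)$. Let $\tilde Q_n$ be the statistic obtained by projecting each eigenvalue of $\hat D$ onto $[1/k_n,k_n]$.

**Corollary 3.1.** *If $\hat D$ has a positive definite limit under the null hypothesis, then $\mathbb P(\tilde Q_n=Q_n)\to1$ under that hypothesis. Under A1–A4, and for any $\alpha$, $\tilde Q_n\to\infty$ in probability if $m>q$ and $c\le4$, or if A5 holds.*

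Our results do not give the limiting power at the thresholds themselves. Nor do they cover freely estimated ratios of powers when $d\ge2$.

## 4. Illustrations

The table gives the thresholds for $q=1$ and $m\ge2$. The bivariate powers are those simulated in BKS.

| Model | $M$ | $\alpha_1$ | $\alpha_2$ | $\alpha_3$ |
|---|---|---|---|---|
| $d=1$ | 1 | 1.372 | 2.372 | 4 |
| $d=2$, powers 0.8 and 1.5 | 1.533 | 1.133 | 2.210 | 2.933 |
| $d=2$, powers 2.5 and 3 | 1.833 | 0.833 | 2.081 | 2.333 |
| $d=2$, equal powers | 2 | 0.667 | 2 | 2 |

**An integrated model.** Let $d=1$, let $\eta_t$ be Gaussian, and take

$$
\sigma_t^\delta=\omega_0+a|\varepsilon_{t-1}|^\delta+\beta\sigma_{t-1}^\delta,\qquad a,\beta>0,\qquad a\,\mathbb E|\eta_t|^\delta+\beta=1.
$$

By Jensen's inequality the model is strictly stationary, and $\alpha=\delta$. For $q=1$ and $m\ge2$, the power tends to zero if $\delta<(\sqrt{33}-3)/2$, and to one if $(\sqrt{33}-3)/2<\delta\le2$. The test thus detects the omitted term when $\delta=2$ and misses it when $\delta=1$.

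**A bivariate model.** Let $\delta=(2,2)'$, $\omega_0=(1,1)'$, $p_0=q_0=1$ and $\eta_t\sim\mathcal N(0,I_2)$. Let all entries of $A_{01}^\pm$ equal $3/4$ and all entries of $B_{01}$ equal $\beta/2$. Both variances then satisfy

$$
\sigma_{t+1}^2=1+\left(\tfrac32\mathcal E_t+\beta\right)\sigma_t^2,
$$

with $\mathcal E_t$ standard exponential. We have $\mathbb E\log(\frac32\mathcal E_t)\approx-0.17$ and $\mathbb E(\frac32\mathcal E_t)^{1/3}\approx1.02$. For small $\beta>0$ the process is therefore stationary with $\alpha<2/3$. The order $(0,1)$ is accepted with probability tending to one, for every $m$.

**Proposition 4.1.** *For $d=q=1$ and $\delta=m=2$, there exist an ARCH(2) process and a set $\Theta$ that satisfy A1–A6 with $3.2\le\alpha\le3.8$. The innovation law can be taken to be a mixture of two centred Gaussian laws.*

## 5. Appendix: Proofs

### 5.1. Preliminaries

The symbols $\lesssim$ and $\asymp$ hide deterministic positive constants that do not depend on $t$, $n$, $\theta$ or the level $u$. Let $\mathcal F_t$ be generated by $\{\eta_s:s\le t\}$. Write $\sigma_t=\sigma_{1,t}$ and $\lambda_i=\delta_1/\delta_i\le1$, and let $[e]=\max_i|e_i|^{1/\lambda_i}$ for $e\in\mathbb R^d$. Define

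$$
Y_t=[\eta_t],\quad U_t=\max_{1\le k\le q}Y_{t-k},\quad F_t=1+\sum_{k=1}^q[\varepsilon_{t-k}],\quad V_t=\frac{\sigma_t}{F_t},\quad Z_t=1+\frac{[\varepsilon_t]}{F_t}.
$$

Positivity of the coefficients gives $\sigma_{i,t}\asymp\sigma_t^{\lambda_i}$, $[\varepsilon_t]\asymp\sigma_tY_t$ and

$$
\sigma_t\asymp1+\sum_{k=1}^{q_0}[\varepsilon_{t-k}]+\sum_{j=1}^{p_0}\sigma_{t-j}.
$$

Comparing consecutive dates gives the first of the following relations, and A3 gives the second:

$$
\sigma_{t+1}\lesssim\sigma_t+[\varepsilon_t]\asymp\sigma_t(1+Y_t),\qquad\qquad \sigma_t\gtrsim1+[\varepsilon_{t-k}]\quad(1\le k\le q+1). \tag{5.1}
$$

By A1,

$$
\mathbb P(U_t\le y)\asymp y^M\qquad(0<y\le1). \tag{5.2}
$$

Let $\sigma_{\min}=\min_{1\le k\le q}\sigma_{t-k}$. Then $F_t\gtrsim1+\sigma_{\min}U_t$, and iterating (5.1) gives $\sigma_t\lesssim\sigma_{\min}+F_t$. Hence

$$
1\lesssim V_t\lesssim1+\min(\sigma_{t-q},1/U_t),\qquad Z_t\lesssim V_t(1+Y_t). \tag{5.3}
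$$

For the fitted model, A4 gives $\sigma_{i,t}(\theta)\asymp F_t^{\lambda_i}$. It also shows that the derivatives of $\log\sigma_{i,t}(\theta)$ of each positive order are bounded. Put $z_t=D_t^{-1}\varepsilon_t$, so that $\|z_t\|\lesssim Z_t$.

For a direction $\mathbf v$ in the parameter space, let $\dot R$ and $\dot\Delta_t$ be the derivatives of $R$ and $\log D_t$ along $\mathbf v$. Set $\Gamma_t(\mathbf v)=\dot\Delta_tR+R\dot\Delta_t+\dot R$. Direct differentiation gives

$$
\begin{gathered}
\mathbf v'f_t=\operatorname{Tr}\{R^{-1}\Gamma_t(\mathbf v)\},\qquad 
\mathbf v'g_t=z_t'R^{-1}\Gamma_t(\mathbf v)R^{-1}z_t-\mathbf v'f_t,\\
\mathbf w'J_t\mathbf v=\operatorname{Tr}\{R^{-1}\Gamma_t(\mathbf w)R^{-1}\Gamma_t(\mathbf v)\}.
\end{gathered}\tag{5.4}
$$

Consequently, uniformly on $\Theta$,

$$
\begin{gathered}
|S_t|+\|g_t\|+\|\partial_\theta S_t\|+\|\partial_\theta g_t\|\lesssim Z_t^2,\qquad \|f_t\|+\|J_t\|\lesssim1,\\
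S_t+d\gtrsim\varepsilon_{1,t}^2/F_t^2.
\end{gathered}\tag{5.5}
$$

The matrix $\mathbb EJ_t(\theta)$ is positive definite. Indeed, $\Gamma_t(\mathbf v)=0$ almost surely forces $\dot\Delta_t=0$ and $\dot R=0$. Since $(\varepsilon_{t-1},\dots,\varepsilon_{t-q})$ has a positive density, it follows that $\mathbf v=0$. Compactness and the uniform ergodic theorem give $\hat J^{-1}=O_{\mathbb P}(1)$.

**Lemma 5.1.** *We have $0<\alpha<\infty$, and $u^\alpha\mathbb P(\sigma_t>u)$ has a finite positive limit as $u\to\infty$. Moreover, let $\ell=\lceil\log^2n\rceil$. There are functions $\tilde\sigma_{i,t}\le\sigma_{i,t}$ of $\eta_{t-1},\dots,\eta_{t-\ell}$ such that*

$$
\mathbb P\{\tilde\sigma_{i,t}<(1-1/n)\sigma_{i,t}\}=O(n^{-4}).
$$

*Proof.* Let $k_0=\max(p_0,q_0)$ and set the missing coefficient matrices to zero. For $k\le k_0$, the matrix

$$
\Pi_{k,t}=A_{0k}^+\operatorname{diag}\{(\eta_t^+)^\delta\}+A_{0k}^-\operatorname{diag}\{(\eta_t^-)^\delta\}+B_{0k}
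$$

is almost surely positive. Define

$$
y_t^{(j)}=\sum_{k=j}^{k_0}\left(\omega_0/k_0+\Pi_{k,t+j-1-k}\,\underline\sigma^\delta_{t+j-1-k}\right).
$$

Then $y_t^{(1)}=\underline\sigma_t^\delta$ and $y_{t+1}^{(j)}=\omega_0/k_0+\Pi_{j,t}y_t^{(1)}+y_t^{(j+1)}$. Stacking these vectors gives $y_{t+1}=\mathbf A_ty_t+\mathbf a$, where $\mathbf a$ is positive and the $\mathbf A_t$ are iid and nonnegative.

We have $y_t\ge\sum_{j\ge0}\mathbf A_{t-1}\cdots\mathbf A_{t-j}\mathbf a$, so the products tend to zero almost surely. For iid matrices with a finite $\log^+$ moment, this forces a negative Lyapunov exponent (Bougerol and Picard, 1992, Lemma 3.4). Hence $y_t$ equals the series, and $\mathbb E\|\mathbf A_{t-1}\cdots\mathbf A_{t-j}\|^\gamma$ decays geometrically for small $\gamma>0$. Truncating the series at $j=\ell$ and applying Markov's inequality gives $\tilde\sigma_{i,t}$.

For the tail we use Theorems 3 and 4 of Kesten (1973) in the following form. Consider an affine recursion in dimension $s$ with iid positive coefficients, finite moments of all orders and a negative Lyapunov exponent. Suppose that:

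- the log spectral radii of the positive matrices in the support generate a dense subgroup of $\mathbb R$;
- for some $\gamma>0$, the smallest row sum has $\gamma$-th moment at least $s^{\gamma/2}$.

Then there is $\varkappa>0$ such that each coordinate of the stationary solution has a tail equivalent to a positive multiple of $u^{-\varkappa}$.

Apply this to our recursion sampled every $k_0+1$ dates. Its matrices are positive, because mass in block $j$ reaches the first block in $j-1$ steps and then spreads to all coordinates. If all the innovations involved equal $(x,\dots,x)'$, the smallest row sum tends to infinity with $x$. The spectral radius does too, and it is continuous in $x$. Both conditions therefore follow from A1. Finally, $\sigma_t|\eta_{1,t}|\le\|\varepsilon_t\|\lesssim\sigma_t\|\eta_t\|$ gives $\alpha=\varkappa\delta_1$. ∎

**Lemma 5.2.** *The variables $Z_t$ and $Z_tZ_{t-h}$, $1\le h\le q$, have finite moments of every order less than $b$. For $h>q$ and positive $\gamma,\gamma'\ne M$,*

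$$
\mathbb E\left[Z_t^\gamma Z_{t-h}^{\gamma'}\mid\mathcal F_{t-h-q-1}\right]\lesssim\sigma_{t-h-q}^{(\gamma-M)^++(\gamma'-M)^+}. \tag{5.6}
$$

*In particular, for $h>q$, $\mathbb E[Z_t^\gamma Z_{t-h}^{\gamma'}]<\infty$ whenever $\gamma,\gamma'<b$ and $\gamma+\gamma'<c$.*

*Proof.* The variable $\sigma_{t-q}$ is $\mathcal F_{t-q-1}$-measurable. Split according to whether $U_t\le1$, and use A1, (5.2) and (5.3). For fixed $j,\rho\ge0$ and $\gamma\ne M$, this gives

$$
\mathbb E\Big[V_t^\gamma\prod_{s=t-q}^{t+j}(1+Y_s)^\rho\ \Big|\ \mathcal F_{t-q-1}\Big]\lesssim1+\int_1^{1\vee\sigma_{t-q}}y^{\gamma-1-M}dy\lesssim\sigma_{t-q}^{(\gamma-M)^+}. \tag{5.7}
$$

The claim for $Z_t$ follows. If $h\le q$, then $F_t\ge[\varepsilon_{t-h}]$, and so

$$
(Z_t-1)(Z_{t-h}-1)\le\frac{[\varepsilon_t]}{F_{t-h}}\lesssim V_{t-h}\prod_{s=t-h}^t(1+Y_s).
$$

Thus (5.7) applies again.

If $h>q$, condition first on $\mathcal F_{t-q-1}$ and apply (5.7) at date $t$. Then use $\sigma_{t-q}\lesssim\sigma_{t-h-q}\prod_{s=t-h-q}^{t-q-1}(1+Y_s)$ and apply (5.7) at date $t-h$. This proves (5.6), whose exponent is less than $\alpha$ under the stated inequalities. An order equal to $M$ is handled by increasing it slightly. ∎

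Given $u\ge2$, call a date $s$ *ordinary* if $\eta_s\in[1,2]^d$, and *quiet* if $Y_s\le1/u$. The two relations in (5.1) give the following fact by induction.

**(S)** Consider a stretch $s,\dots,t-1$ of bounded length that starts with an ordinary date. Suppose that $Y\lesssim1$ on it and that at most $q$ non-ordinary dates occur in a row. Then $\sigma_{s'}\asymp\sigma_s$ for $s\le s'\le t$.

**Lemma 5.3.** *Let $\underline S_t=\inf_\Theta(S_t+d)$. Then*

$$
\max_{1\le t\le n}\underline S_t\ge n^{2/b+o_{\mathbb P}(1)},\qquad \max_{1\le t\le n}\underline S_t\underline S_{t-q-1}\ge n^{4/c+o_{\mathbb P}(1)}.
$$

*Moreover, $\mathbb E[\underline S_t\underline S_{t-q-1}]=\infty$ if $c\le4$.*

*Proof.* Suppose that $\sigma_s\ge u$, that $s$ is ordinary, that the next $q$ dates are quiet, and that $t=s+q+1$ is ordinary. This event has probability $\asymp u^{-b}$. On it, (S) gives $|\varepsilon_{1,t}|\gtrsim\sigma_s$ and $F_t\lesssim\sigma_s/u$. Hence $\underline S_t\gtrsim u^2$ by (5.5).

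Append $q$ further quiet dates and one ordinary date. The resulting event has probability $\asymp u^{-c}$, and on it $\underline S_t\underline S_{t+q+1}\gtrsim u^4$. This proves the last assertion.

Now take $u=n^{1/b-\varsigma}$ for the first event and $u=n^{1/c-\varsigma}$ for the second, with $\varsigma>0$ small. Replace the condition $\sigma_s\ge u$ by $\tilde\sigma_{1,s}\ge u$. By Lemma 5.1, both probabilities remain $\gtrsim n^{-1+b\varsigma}$. The sample contains $\gtrsim n/\log^2n$ independent translates of each event. With probability tending to one, at least one translate occurs. ∎

### 5.2. Proof of Theorem 3.1

**(i) The thresholds.** If $m\le q$, then $\tau=\max(3-8/b,\,1-4/b)$, which has the sign of $b-8/3$. If $m>q$, then

$$
\tau=\max\left(3-\frac8b,\ 1-\frac{8M}{bc}\right).
$$

Both terms increase with $\alpha$, and the second vanishes first exactly when $M<4/3$. Solving $b=8/3$ or $bc=8M$ gives $\alpha_1$.

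Likewise, $\alpha<\alpha_2$ is equivalent to

$$
b<4\qquad\text{and, if }m>q,\qquad 1+6/c<8/b. \tag{5.8}
$$

Since $c\ge b+1$, condition (5.8) holds whenever $b\le3$. In particular $\alpha_1<\alpha_2$.

**(ii) The matrix $\hat D$.** Let $X_t\ge0$ be identically distributed, with finite moments of all orders below $\gamma$. For $\rho\le1$ we have $\mathbb E(\sum_{t\le n} X_t)^\rho\le n\mathbb EX_t^\rho$. Therefore

$$
\sum_{t=1}^nX_t\le n^{\max(1,1/\gamma)+o_{\mathbb P}(1)}. \tag{5.9}
$$

Assume $b<4$. Combine (5.5) and (5.9) with Lemmas 5.2 and 5.3, noting that $c<2b$. We obtain

$$
\begin{gathered}
\hat\kappa=n^{4/b-1+o_{\mathbb P}(1)},\qquad \|\hat I\|\le n^{4/b-1+o_{\mathbb P}(1)},\qquad \|\hat C\|\le n^{(2/b-1)^++o_{\mathbb P}(1)},\\
\|\hat r\|\le n^{\mu-1+o_{\mathbb P}(1)},\qquad \|\hat\Sigma\|\le n^{\nu-1+o_{\mathbb P}(1)}.
\end{gathered}\tag{5.10}
$$

Here $\nu=4/b$ if $m\le q$, and $\nu=\max(4/b,6/c)$ if $m>q$.

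Since $2(2/b-1)^+<4/b-1$, the second term of $\hat D$ is $o_{\mathbb P}(\hat\kappa^2)$. Under (5.8) we also have $\max(1,2/b)+\nu<8/b$, so the last two terms are $o_{\mathbb P}(\hat\kappa^2)$ as well. Hence, for $\alpha<\alpha_2$,

$$
\hat D=\hat\kappa^2\{I_m+o_{\mathbb P}(1)\},\qquad Q_n=\{1+o_{\mathbb P}(1)\}\frac{n\|\hat r\|^2}{\hat\kappa^2}.
$$

With (5.10), this proves (a). So far we have used no property of $\hat\theta_n$ except that it lies in $\Theta$.

**(iii) The lower bound for $\hat r$.** Under A5 we have $\mu=1$ and $\hat r\to r\ne0$.

Suppose instead that $m>q$ and $c\le4$, and put $h=q+1$. For a constant $K$,

$$
n\hat r_h\ge\sum_{t=1}^n\underline S_t\underline S_{t-h}-K\sum_{t=1}^n(Z_t^2+Z_{t-h}^2).
$$

If $c<4$, then $4/c>\max(1,2/b)$. Lemma 5.3 and (5.9) give $n\hat r_h\ge n^{4/c+o_{\mathbb P}(1)}$. If $c=4$, then $b>2$. The terms of the first sum have infinite mean and those of the second have finite mean, so $\hat r_h\to\infty$ by the ergodic theorem.

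In all cases $\|\hat r\|\ge n^{\mu-1+o_{\mathbb P}(1)}$, which proves (b).

**(iv) The integrable case.** If $\alpha>\alpha_3$, then $b>4$, and $c>6$ if $m>q$. By Lemma 5.2, the summands of all the averages in (3.1) have integrable envelopes. The uniform ergodic theorem proves (c). ∎

### 5.3. Proofs of Remarks 3.1, 3.2, 3.4 and Corollary 3.1

For Remark 3.1, let $b<4$. Then (5.10) gives $\hat\kappa\to\infty$ and $\|\hat C\|^2=o_{\mathbb P}(\hat\kappa)$. Also $|\check\kappa-\hat\kappa|\le2\sqrt{\hat\kappa}$. Thus $\hat D=\hat\kappa^2\{I_m+o_{\mathbb P}(1)\}$ again, and the preceding proof applies.

For Remark 3.2, we still have $\sigma_{i,t}(\theta,s)\asymp F_t^{\lambda_i}$. Let $a_k$ be the coefficients of equation $i$, intercept included, and let $w_k$ be the shares of the corresponding terms in their sum. Then

$$
\partial_s\log\sigma_{i,t}=\frac1{s^2\delta_i}\sum_kw_k\log\frac{w_k}{a_k},
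$$

which is bounded and continuous. The bounds on $S_t,g_t,f_t,J_t$ in (5.5) therefore persist.

To see that $\mathbb EJ_t$ remains non-singular, set all lagged returns but one to zero in the identity $\dot\Delta_t=0$. The function $ay\log y-(\omega+ay)\log(\omega+ay)$ is not affine in $y$, so the $s$-component of the direction vanishes. The other components vanish as before. Steps (ii) and (iii) need nothing more.

For Remark 3.4, a fitted GARCH term gives $\sigma_{i,t}(\theta)\gtrsim F_t^{\lambda_i}$ for every choice of $q$ in the definition of $F_t$. The bound $Z_t\lesssim(1+Y_t)(1+1/U_t)$ uses only the first relation in (5.1), so it also holds for every $q$. The claim follows from (5.2).

The first assertion of Corollary 3.1 is immediate. The second follows from $\tilde Q_n\ge n\|\hat r\|^2/k_n$, since step (iii) shows that $\hat r$ stays away from zero. ∎

### 5.4. Proof of Theorem 3.2

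Here $q=1$ and $\lambda_i<1$ for $i\ge2$. The hypothesis on $\alpha$ reads $c<6$ and $8/b<1+6/c$. It implies $b>3$, $c>4$ and $8/b<12/c$, and the last inequality gives $\alpha>M$. Thus

$$
\zeta:=c/6\in\,]M/2,1[.
$$

Put $a_n=n^{1/\zeta}$ and, with everything evaluated at $\theta_*$,

$$
\xi_t=CJ^{-1}g_tS_t\,(0,S_{t-2},\dots,S_{t-m}),\qquad \Phi_n=\frac1{a_n}\sum_{t=1}^n\xi_t,\qquad W_t=Z_t^4\sum_{h=2}^mZ_{t-h}^2.
$$

Then $\|\xi_t\|\lesssim W_t$. We show that $\Phi_n$ determines $\hat D$, and that a few large terms can steer it towards either $\Phi$ or $-\Phi$.

**(i) The leading term of $\hat D$.** For $\gamma>M/2$ and $h\ge2$, (5.6) bounds the conditional $\gamma$-th moment of $Z_t^4Z_{t-h}^2$ by a multiple of $\sigma_{t-h-1}^{6\gamma-2M}$. Apply the conditional Markov inequality with $\gamma\in\,]M/2,\zeta[$ on $\{\sigma_{t-h-1}>w^{1/6}\}$, and with $\gamma>\zeta$ on the complement. Lemma 5.1 gives, for $w\ge1$,

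$$
\mathbb P(W_t>w)\lesssim w^{-\zeta},\qquad\text{and hence}\qquad \mathbb E[W_t\mathbf 1_{W_t\le w}]\lesssim w^{1-\zeta}. \tag{5.11}
$$

It follows that $\sum_{t\le n}W_t=O_{\mathbb P}(a_n)$.

By Lemma 5.2 and (5.9), the quantities $\hat\kappa$, $\|\hat I\|$ and the norm of the first column of $\hat\Sigma$ are at most $n^{(4/b-1)^++o_{\mathbb P}(1)}$. Moreover $2(4/b-1)^+<6/c-1$.

The uniform ergodic theorem gives $\hat C\to C$, $\hat J\to J$ and $\hat r\to r$. In the other columns of $\sum_tg_tS_t\mathbb S_t'$, replacing $\hat\theta_n$ by $\theta_*$ costs $\lesssim\|\hat\theta_n-\theta_*\|\sum_tW_t$, by (5.5). Therefore

$$
\frac n{a_n}\hat D=\Phi_n+\Phi_n'+o_{\mathbb P}(1). \tag{5.12}
$$

**(ii) The available directions.** Every constant symmetric matrix $\Gamma$ equals $\Gamma_t(\mathbf w)$ for some direction $\mathbf w$. Indeed, rescaling the coefficients of each equation produces any constant $\dot\Delta_t$, and $\dot R$ adjusts the off-diagonal entries.

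For $\Gamma=R$, (5.4) gives $\mathbf w'g_t=S_t$. The first-order condition at $\theta_*$ then gives $\mathbb ES_t=0$.

Let $\mathbf v'$ be row $h$ of $CJ^{-1}$. For every constant symmetric $\Gamma$,

$$
\operatorname{Tr}\{R^{-1}\Gamma R^{-1}\mathbb E\Gamma_t(\mathbf v)\}=\mathbf w'J\mathbf v=-\mathbb E[S_{t-h}]\operatorname{Tr}(R^{-1}\Gamma)=0.
$$

So $\mathbb E\Gamma_t(\mathbf v)=0$, which means that $\mathbb E\dot\Delta_t=0$ and $\dot R=0$ along $\mathbf v$. By (5.4),

$$
CJ^{-1}g_t=2\sum_{i=1}^d\phi_i(\varepsilon_{t-1})\{z_{i,t}(R^{-1}z_t)_i-1\},\qquad \mathbb E\phi_1(\varepsilon_t)=0. \tag{5.13}
$$

The convex cone generated by the values of $\phi_1$ is all of $\mathcal V$. Otherwise some non-zero linear form on $\mathcal V$ would be nonnegative on those values. Its composition with $\phi_1$ would be continuous, nonnegative and of mean zero under a positive density. It would then vanish identically, a contradiction.

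Hence $\Phi$ and $-\Phi$ are finite sums of non-zero matrices of the form

$$
\Psi=w_0\,\phi_1(e)\,\mathbf e_h',\qquad w_0>0,\quad e\in\mathbb R^d,\quad 2\le h\le m, \tag{5.14}
$$

where $\mathbf e_h$ is the $h$-th basis vector of $\mathbb R^m$.

**(iii) Construction of one large term.** Fix $\Psi$ as in (5.14) and $0<\varsigma<\|\Psi\|/2$. Implied constants may now depend on both. For large $u$, impose three conditions:

- $u\le\sigma_{t-m-2}\le2u$;
- the dates $t-m-2,\dots,t-2$ are ordinary, except $t-h-1$, which is quiet;
- $\varepsilon_{t-1}$ lies in a small fixed ball around $e$.

The first two have joint probability $\asymp u^{-\alpha-M}$, and by (S) they give $\sigma_{t-1}\asymp u$. The third then has conditional probability $\asymp\prod_i\sigma_{i,t-1}^{-1}\asymp u^{-M}$, and it implies $Y_{t-1}\lesssim1/u$.

By (S), $\sigma_s\asymp u$ for $t-m-2\le s\le t$. Thus $F_s\asymp1$ for $s\in\{t-h,t\}$, and $S_{t-h}\asymp u^2$. At the other dates in $[t-m-1,t]$ we have $F_s\asymp u$ and $Z_s\lesssim1$.

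For $\eta_t$ in a bounded set, $z_{i,t}=O(u^{\lambda_i})=o(u)$ when $i\ge2$. So (5.13) gives, uniformly,

$$
u^{-6}\xi_t=\chi\,\eta_{1,t}^4\,\phi_1(\varepsilon_{t-1})\mathbf e_h'+o(1),\qquad \chi=\frac{2\{(R^{-1})_{11}\}^2\sigma_t^4S_{t-h}}{u^6\,\sigma_{1,t}^4(\theta_*)}\asymp1.
$$

The variable $\chi$ is $\mathcal F_{t-1}$-measurable. Finally, require $\chi\eta_{1,t}^4$ to lie in a small interval around $w_0$, and require $\eta_{i,t}\in[1,2]$ for $i\ge2$. This has conditional probability $\gtrsim1$.

We have built an event $E_t\in\mathcal F_t$ with $\mathbb P(E_t)\gtrsim u^{-c}$, on which

$$
\begin{gathered}
\|u^{-6}\xi_t-\Psi\|<\varsigma,\qquad Y_{t-1}\lesssim1/u,\qquad Y_t\asymp1,\\
Z_{t-1}\lesssim1,\qquad \max_{t-m-1\le s\le t}Z_s\lesssim u.
\end{gathered}\tag{5.15}
$$

**(iv) The large term dominates a block.** Define $\tilde W_t$ and $\tilde\xi_t$ by replacing each $\varepsilon_{i,s}$ with $\tilde\sigma_{i,s}\eta_{i,s}$. These sequences are $L$-dependent, with $L=\ell+m+1$.

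The matrix $\xi_t$ is a polynomial in the $z_{i,s}$ and the entries of $\partial_\theta\log\sigma_{i,t}$, and each monomial is $\lesssim W_t$. Outside an event of probability $O(n^{-3})$, the replacement multiplies all these arguments by $1+O(1/n)$. Outside that event,

$$
\tilde W_t\asymp W_t\quad\text{and}\quad\|\tilde\xi_t-\xi_t\|\lesssim W_t/n\qquad(1\le t\le n). \tag{5.16}
$$

Let $T\subset[1,n]$ be a block of $\asymp n$ consecutive dates. Take $u^6=Ka_n$ and $w=\sqrt K\,a_n$, where $K$ is large and fixed. Implied constants do not depend on $K$. We have $\mathbb P(E_t)\gtrsim K^{-\zeta}/n$. On $E_t$ we have $W_t\gtrsim Ka_n$, so $W_t>w$.

For $t\in T$, we bound the probability that $E_t$ occurs together with $W_s>w$ for some other $s\in T$.

- *Dates with $|s-t|>L$.* By (5.11), (5.16) and independence, their total contribution is $\lesssim K^{-3\zeta/2}/n+O(n^{-2})$.
- *Dates with $t-L\le s\le t-2$.* Here $W_s$ is independent of $Y_{t-1}$. By (5.2), (5.11) and (5.15), their contribution is $\lesssim Lu^{-M}/n=o(1/n)$.
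- *Dates with $s=t-1$ or $t<s\le t+L$.* Independently of $E_t$, with probability $1-o(1)$, all of $Y_{t+1},\dots,Y_{t+L}$ lie in $[u^{-1/4},u^{1/4}]$. Then (5.3) and (5.15) give $Z_s\lesssim u^{1/2}$, and so $W_s\lesssim u^4=o(w)$. Their contribution is $o(\mathbb P(E_t))$.

Take $K$ large and then $n$ large. Each event $E_t\cap\{W_s\le w\text{ for all }s\in T\setminus\{t\}\}$ then has probability at least $\mathbb P(E_t)/2$. These events are disjoint, so their union has probability $\gtrsim K^{-\zeta}$.

On the other hand, (5.11) and Markov's inequality give

$$
\mathbb P\Big(\sum_{s\le n}\|\xi_s\|\mathbf 1_{W_s\le w}>\varsigma Ka_n\Big)\lesssim K^{-(1+\zeta)/2}.
$$

This is negligible compared with $K^{-\zeta}$, because $\zeta<1$. For every sufficiently large $K$, we conclude that

$$
\liminf_{n\to\infty}\mathbb P\Big(\Big\|\frac1{Ka_n}\sum_{s\in T}\xi_s-\Psi\Big\|<2\varsigma\Big)>0. \tag{5.17}
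$$

**(v) Conclusion.** Write $\Phi=\Psi_1+\dots+\Psi_k$ with terms of the form (5.14). Split $[1,n]$ into $k$ blocks of comparable lengths, separated by gaps of $L$ dates. By (5.11), the gaps contribute $o_{\mathbb P}(a_n)$. By (5.16), the block sums differ by $o_{\mathbb P}(a_n)$ from independent matrices.

Apply (5.17) to block $j$ and $\Psi_j$, with a common $K$. This gives

$$
\liminf_{n\to\infty}\mathbb P(\|\Phi_n/K-\Phi\|<3k\varsigma)>0.
$$

Choose $\varsigma$ small and use (5.12). With probability bounded away from zero,

$$
\left|\frac{Ka_n}{n^2}Q_n-r'G^{-1}r\right|<\frac12|r'G^{-1}r|.
$$

Now $n^2/a_n=n^{2-6/c}\to\infty$. The same argument for $-\Phi$ reverses the sign, and the theorem follows. ∎

### 5.5. Proof of Proposition 4.1

Let $\sigma_t^2=1+a\varepsilon_{t-1}^2+\beta\varepsilon_{t-2}^2$ with $a$ and $\beta$ small. Write $s_t^2=\sigma_t^2(\theta_*)$ and $X_t=\varepsilon_{t-1}^2/s_t^2$. For $d=1$, the space $\mathcal V$ is the column space of $C$, so it contains $x=\mathbb E[\mathbb S_tX_t]$. We verify (3.2) for Gaussian innovations and then lower the tail index.

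**(i) Gaussian innovations.** For small $a$ and $\beta$, the variable $\sigma_t$ has as many moments as needed. It is also monotone in $(a,\beta)$, so dominated convergence justifies the limits below.

Let $\Theta$ be a small closed ball around $(1,a,a)'$ on which the Hessian of $\mathbb El_t$ is positive definite when $\beta=0$. As $\beta\to0$, the function $\mathbb El_t$ converges in $C^2(\Theta)$. For small $\beta$ it therefore has a unique minimiser, which is interior and tends to $(1,a,a)'$. By symmetry, its two ARCH coefficients are equal.

The variable $\sigma_t^2/s_t^2-1$ differs from $\beta\varepsilon_{t-2}^2/s_t^2$ by a linear combination of $1$ and $X_t$. The first-order conditions make it orthogonal to both. It therefore equals $\beta\psi_t$, where $\psi_t$ is the residual of the $L^2$ projection of $\varepsilon_{t-2}^2/s_t^2$ on $(1,X_t)$. Hence

$$
r_h=\beta\,\mathbb E[\psi_tS_{t-h}].
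$$

At $\beta=0$ we have $S_t=\eta_t^2-1$. As $a\to0$, in $L^2$,

$$
X_t=\eta_{t-1}^2+a(\eta_{t-1}^2\eta_{t-2}^2-\eta_{t-1}^4)+O(a^2),\qquad \psi_t\to\eta_{t-2}^2-1.
$$

It follows that $x\to(2,0)'$, that $\mathbb E[\psi_tS_{t-2}]\to2$, and that

$$
\mathbb E[\psi_tS_{t-1}]=\mathbb E[\psi_t(\eta_{t-1}^2-X_t)]=-2a+o(a).
$$

So (3.2) holds if we fix first $a>0$ and then $\beta>0$ small enough. We also arrange that $(a+\beta)\|\eta_t^2\|_{1.6}<1$.

**(ii) Lowering the tail index.** Multiply each $\eta_t$ by an independent factor, equal to $T$ with probability $T^{-7/2}$ and to $1$ otherwise. Rescale to unit variance. Assumption A1 still holds.

As $T\to\infty$, the densities remain uniformly bounded, $\mathbb E|\eta_t|^{3.2}$ tends to its Gaussian value, and $\mathbb E|\eta_t|^{3.8}\to\infty$. Minkowski's inequality bounds $\mathbb E\sigma_t^{3.2}$ uniformly for large $T$. On the other hand, $\mathbb E\sigma_t^{3.8}=\infty$ as soon as $a^{1.9}\mathbb E|\eta_t|^{3.8}\ge1$. Thus $3.2\le\alpha\le3.8$ for large $T$.

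Since $a+\beta<1$, the recursion shows that $\varepsilon_t^2$ converges in $L^1$ to its Gaussian counterpart. The bounds (5.1) and (5.3), and the upper bound in (5.2), hold uniformly in $T$. They give

$$
Z_tZ_{t-1}\lesssim1+|\varepsilon_t|+|\varepsilon_{t-1}|,\qquad 
\mathbb E(Z_tZ_{t-2})^{2.1}\lesssim\mathbb E[\sigma_{t-1}^{1.1}Z_{t-2}^{2.1}]\lesssim\mathbb E(\sigma_t+|\varepsilon_t|)^{3.2}.
$$

So $Z_t^2Z_{t-h}^2$ is uniformly integrable for $h=1,2$. Hence $\mathbb El_t$ converges in $C^2(\Theta)$, and $\theta_*$, $r$ and $x$ converge to their Gaussian values. For large $T$, the minimiser is still unique and interior, and (3.2) still holds. This gives A5 and A6. ∎
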